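\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\Raise}{\mathrm{Raise}}
\newcommand{\Refine}{\mathrm{Refine}}

\title{Tight Bounds on Re-allocations in School Choice\\ with Extra Seats and Advance Notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajulapalli, Liu and Vazirani \cite{GLV} repair a stable school assignment with the fewest possible re-allocations, but this may still move every student. We determine how much a few extra seats help when changes are scheduled in advance.

Suppose each of $m$ schools has capacity $c$ and may add up to $e$ seats, where $1\le e\le c$. In each round one student may arrive or leave. The preference lists and the calendar of these decisions are known in advance, but the decisions are not. For arbitrary preferences, we maintain a stable matching in polynomial time with $O((c/e)\log m)$ amortized re-allocations per round. This is optimal even if the decisions are known too.

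If re-allocation is forbidden and only the lists are known, we show that while $k$ students are undecided, all but $kc/e$ of the others can be given their final assignments. Both mechanisms are incentive compatible for students when the schools share one ranking.
\end{abstract}

\section{Preliminaries}

\subsection{The stable matching problem with extra seats}

There is a set $H$ of $m$ schools and a finite pool $P$ of potential students. Each student has a strictly ordered list of the schools she prefers to being unmatched, which is denoted by $\emptyset$. Each school strictly ranks $P$. If a school finds a student unacceptable, we strike it from her list.

School $h$ has an integer capacity $c_h\ge1$ and may add up to $e_h\ge1$ extra seats, where $e_h$ is also an integer. We write
\[
\rho=\max_h c_h/e_h,\qquad E=\sum_h e_h,\qquad e_{\min}=\min_h e_h .
\]
A matching $M$ of a set $S\subseteq P$ assigns each student of $S$ to a school on her list or to $\emptyset$. We call $M$ \emph{$e$-stable} if:
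\begin{itemize}
\item[(S1)] each school $h$ has at most $c_h+e_h$ students;
\item[(S2)] whenever $s\in S$ prefers $h$ to $M(s)$, school $h$ has at least $c_h$ students and ranks all of them above $s$.
\end{itemize}
Equivalently, $M$ is stable in the sense of Gale and Shapley \cite{GS} for some capacities $c'$ with $c\le c'\le c+e$. No blocking pair is tolerated. The word \emph{stable} alone will refer to the original capacities $c$.

\subsection{Barriers}

A \emph{barrier} $B$ specifies for each school $h$ a final segment $B_h$ of its ranking of $P$. We say that $h$ \emph{bars} the students in $B_h$. Barriers are ordered by inclusion, school by school. The barrier $\bot$ bars nobody, and $\top$ bars everybody.

Under $B$, student $s$ \emph{chooses} $B(s)$, the best school on her list that does not bar her, or $\emptyset$ if there is none. Let $M(S,B)$ be the resulting matching of $S$, and let $x_h(S,B)$ be the number of students it sends to $h$. If $B\subseteq B'$, then $s$ weakly prefers $B(s)$ to $B'(s)$. Moreover, a student who chooses $h$ under $B$ still chooses $h$ under $B'$, unless she is in $B'_h$.

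We use two properties of barriers.
\begin{itemize}
\item $B$ is \emph{justified for $S$} if $x_h(S,B)\ge c_h$ whenever $B_h$ is nonempty. This property passes to supersets of $S$, and it implies (S2) for $M(S,B)$.
\item Given capacities $q$, $B$ is \emph{$(S,q)$-closed} if, for every $h$ and every $s\in P\setminus B_h$, fewer than $q_h$ of the students of $S$ who choose $h$ are ranked above $s$ by $h$. This property passes to subsets of $S$.
\end{itemize}

For barriers $B\subseteq C$, the procedure $\Raise(S,q,B,C)$ repeats the following step as long as possible, and then returns $B$:
\begin{quote}
Find a school $h$ whose lowest-ranked unbarred student $s$ lies in $C_h$ and is ranked below at least $q_h$ students of $S$ who currently choose $h$. Add $s$ to $B_h$.
\end{quote}
This is the list-shortening form of deferred acceptance \cite{GI}, started at $B$ and not allowed to pass $C$. It takes at most $m|P|$ steps.

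\begin{lemma}\label{lem:raise}
Let $B'=\Raise(S,q,B,C)$. Then $B\subseteq B'\subseteq C$, and the following hold.
\begin{enumerate}
\item[(a)] If $B'_h\ne B_h$, then $x_h(S,B')\ge q_h$. Otherwise $x_h(S,B')\ge x_h(S,B)$. Hence if $q\ge c$ and $B$ is justified for $S$, so is $B'$.
\item[(b)] If $s\in C_h\setminus B'_h$, then fewer than $q_h$ students of $S$ above $s$ choose $h$ under $B'$. Hence $x_h(S,B')\le q_h$ whenever $B'_h\neq C_h$. If $C=\top$, then $B'$ is $(S,q)$-closed and $x_h(S,B')\le q_h$ for all $h$.
\item[(c)] If $D\supseteq B$ is $(S,q)$-closed, then $B'\subseteq D$.
\end{enumerate}
\end{lemma}

\begin{proof}
A school loses students only in its own steps, and it has at least $q_h$ students after each such step.  This gives (a).

For (b), the lowest-ranked student outside $B'_h$ also lies in $C_h$. No step is possible at the end, so fewer than $q_h$ students above her choose $h$. The other statements follow, since a school that bars everybody is empty.

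For (c), consider the first step that adds to some $B_h$ a student $s\notin D_h$. The barrier before this step is contained in $D$. The $q_h$ students above $s$ who choose $h$ are not in $D_h$, so they also choose $h$ under $D$. This contradicts the closedness of $D$.
\end{proof}

\begin{lemma}\label{lem:gs}
Let $M$ be a stable matching of $S$. There is a barrier $D$ with $M=M(S,D)$ that is justified for $S$ and $(S,c)$-closed. If $B$ is obtained from $\bot$ by successive calls $\Raise(S',c,\cdot,\cdot)$ with sets $S'\subseteq S$, then every $s\in S$ weakly prefers $B(s)$ to $M(s)$.
\end{lemma}

\begin{proof}
Let $h$ bar $s$ in $D$ exactly when $M$ gives $h$ at least $c_h$ students above $s$. By stability $D(s)=M(s)$ for all $s\in S$, and the two properties follow from the definition of $D$. Repeated use of Lemma~\ref{lem:raise}(c) gives $B\subseteq D$.
\end{proof}

\section{Problem Definition}

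Gajulapalli, Liu and Vazirani \cite{GLV} consider a City that must update a stable matching once, after new students or schools appear. They find the update with the fewest re-allocations. Together with Mai \cite{GLMV}, they also study the opposite policy, in which seats are added and no matched student is moved. Each policy can be expensive. With fixed capacities one arrival can move a student in every school, and with no moves there is no bound on the seats that one school may need. We combine the two policies and allow any number of rounds.

Later work optimizes the repair for more general changes \cite{BCKLN,BHN}, or chooses the first matching with the second round in mind \cite{BEY,FFH}. Bampis, Escoffier and Youssef \cite{BEY} show that with three rounds and fixed capacities no deterministic online algorithm has a constant competitive ratio. Feigenbaum et al.\ \cite{FKLS} reduce movement after cancellations through the design of lotteries, and Gale, Marian and Pennock \cite{GMP} add seats to correct errors in a match. Nguyen and Vohra \cite{NV} use small capacity changes to guarantee stability in markets with couples. Our aim is different: we want a bound on the disruption per change that holds for all preferences and all horizons.

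\subsection{Setting I (Known Calendar)}

There are rounds $0,1,\ldots,T$, and $S_t$ is the set of students present in round $t$. In round $t\ge1$ a designated student $s_t$ decides whether to arrive, to leave, or to do nothing. The City knows $s_t$ in advance, together with her list and her place in the schools' rankings. It learns her decision only in round $t$, and must then output an $e$-stable matching $M_t$ of $S_t$. A student present in rounds $t-1$ and $t$ is \emph{re-allocated} if $M_{t-1}(s)\ne M_t(s)$.

\begin{theorem}\label{thm:upper}
Suppose the calendar and lists are known $2E$ rounds in advance. There is a deterministic polynomial time mechanism that outputs an $e$-stable matching in every round and makes at most
\[
2(\rho+1)\bigl(\log_2(E/e_{\min})+3\bigr)\,T
\]
re-allocations in $T$ rounds. Every student of $S_t$ weakly prefers $M_t$ to every stable matching of $S_t$.
\end{theorem}

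With equal capacities $c$ and equal allowances $e$, this is $2(c/e+1)(\log_2m+3)$ per round. For schools of bounded size, one extra seat per school therefore reduces the cost from $\Theta(m)$ to $O(\log m)$. The bound is tight.

\begin{theorem}\label{thm:lower}
There are constants $\gamma>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $1\le e\le c$. With $m$ schools of capacity $c$ and allowance $e$, there are inputs with arbitrarily large $T$ on which every sequence of $e$-stable matchings makes at least $\gamma(c/e)\,T\log m$ re-allocations.
\end{theorem}

A deterministic mechanism cannot achieve Theorem~\ref{thm:upper} without some notice. Take $c=e=1$ and identical preferences on each side. An $e$-stable matching then stores the students in sorted order in $2m$ cells, two per school, which is the file maintenance problem \cite{IKR}. Each arrival or re-allocation accounts for $O(1)$ changes of cell. Bul\'anek, Kouck\'y and Saks \cite[Theorem 1]{BKS} prove that every deterministic online algorithm needs $\Omega(m\log^2m)$ moves to insert $m$ keys into $2m$ cells.

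\subsection{Setting II (No Re-allocations)}

All lists are known, but there is no calendar. Each student is either \emph{confirmed} or \emph{undecided}. The undecided students confirm or withdraw in an arbitrary order, which may depend on the City's actions.

At any time the City may give a confirmed student a \emph{final assignment}, possibly $\emptyset$, which can never be changed. Until then she is \emph{waiting}. Once everybody has decided, the final assignments must form an $e$-stable matching of the confirmed students.

\begin{theorem}\label{thm:final}
There is a deterministic polynomial time mechanism under which, whenever $k$ students are undecided, at most $\rho k$ students are waiting. The total number of extra seats used is at most the number of initially undecided students who confirm. Every student weakly prefers the outcome to every stable matching of the students who finally attend.

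Conversely, for equal capacities $c$, equal allowances $e\le c$ and every $k$, there is an instance with $k$ undecided students in which every mechanism leaves at least $c\lfloor k/(2e+2)\rfloor$ students waiting.
\end{theorem}

\subsection{Incentives}

Schools report truthfully. A mechanism is dominant strategy incentive compatible (DSIC) if, for any fixed sequence of decisions and any reports of the others, no student can obtain a better school in any round by misreporting her list. Reconciling DSIC with few re-allocations is a central concern of \cite{GLV,GLMV}.

\begin{theorem}\label{thm:ic}
\begin{enumerate}
\item[(a)] If all schools have the same ranking, for example one lottery or one examination, then the mechanisms of Theorems~\ref{thm:upper} and~\ref{thm:final} are DSIC.
\item[(b)] For all $n\ge2$ and $e\ge1$ there is a two-round market with unit capacities, allowance $e$, and $2n+1$ students who are joined in the second round by $e+1$ more, with the following property. If the first round uses the student-optimal stable matching, then every deterministic DSIC mechanism with an $e$-stable second round re-allocates at least $n$ students for some reports. Without DSIC, two re-allocations always suffice.
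\end{enumerate}
\end{theorem}

Part (b) assumes that the first round uses no extra seats. We do not settle whether DSIC is attainable for arbitrary rankings when extra seats may be used from the start.

\section{Mechanism for a Known Calendar}

The obvious ways of using extra seats do not help.

\begin{example}\label{ex:chain}
Let $c=e=1$, let all students rank the schools in the same order, and let all schools prefer later arrivals. If the schools are full, re-running Gale--Shapley moves one student out of every school at each arrival, whether the capacities are $1$ or $2$. Suppose instead that we start with one student per school and stop each rejection chain at the first unused extra seat. After $t<m$ arrivals the first $t$ schools are full, and the next arrival moves $t$ students.
\end{example}

Extra seats must therefore be freed before they are needed. Suppose the students who will be present include $S^-$ and are included in $S^+$. We bar a student only if two tests agree. She must be barred under the enlarged capacities if all of $S^+$ comes, and under the original capacities if only $S^-$ comes.

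\begin{algorithm}[H]
\caption{$\Refine(B,S^-,S^+)$}
\textbf{Input:} Sets $S^-\subseteq S^+$ and a barrier $B$ justified for $S^-$\\
\textbf{Output:} Barriers $B'\subseteq C$
\begin{algorithmic}
\STATE $C\leftarrow\Raise(S^+,c+e,B,\top)$
\STATE $B'\leftarrow\Raise(S^-,c,B,C)$
\RETURN $(B',C)$
\end{algorithmic}
\end{algorithm}

The next lemma says that the two barriers nearly agree. It also says that the procedure can be repeated any number of times with the same extra seats.

\begin{lemma}\label{lem:main}
Let $(B',C)=\Refine(B,S^-,S^+)$, let $k=|S^+\setminus S^-|$, and let $A=\{h: B'_h\ne C_h\}$.
\begin{enumerate}
\item[(a)] $\sum_{h\in A}e_h\le k$, and at most $\rho k$ students $s\in S^-$ have $B'(s)\ne C(s)$.
\item[(b)] The matchings $M(S^-,B')$ and $M(S^+,C)$ are $e$-stable.
\item[(c)] If $S^-\subseteq R^-\subseteq R^+\subseteq S^+$, then $B'$ is justified for $R^-$, and $(B'',C')=\Refine(B',R^-,R^+)$ satisfies $B'\subseteq B''\subseteq C'\subseteq C$.
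\end{enumerate}
\end{lemma}

\begin{proof}
Write $x^-_h=x_h(S^-,B')$ and $x^+_h=x_h(S^+,C)$. By Lemma~\ref{lem:raise}(b), $x^+_h\le c_h+e_h$ for all $h$.

If $h\notin A$, then every student of $S^-$ who chooses $h$ under $B'$ also does so under $C$. Hence $x^-_h\le x^+_h$.

If $h\in A$, then $x^-_h\le c_h$ by Lemma~\ref{lem:raise}(b), applied to the second call. Also $C_h\ne B_h$, because $B\subseteq B'\subseteq C$. So $x^+_h\ge c_h+e_h$ by Lemma~\ref{lem:raise}(a), applied to the first call.

Every student of $S^-$ who is matched under $C$ is matched under $B'$. Therefore
\[
\sum_{h\in A}e_h\ \le\ \sum_{h\in H}(x^+_h-x^-_h)\ \le\ k .
\]
If $B'(s)\neq C(s)$, then $B'(s)\in A$. The number of such students in $S^-$ is at most $\sum_{h\in A}x^-_h\le\sum_{h\in A}c_h\le\rho k$. This proves (a).

We have shown that $x^-_h\le x^+_h\le c_h+e_h$ for all $h$. By Lemma~\ref{lem:raise}(a), $B'$ is justified for $S^-$ and $C$ is justified for $S^+$. This proves (b) and the first claim of (c).

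Finally, $C$ contains $B'$. It is $(S^+,c+e)$-closed, and hence $(R^+,c+e)$-closed. Lemma~\ref{lem:raise}(c) now gives $C'\subseteq C$.
\end{proof}

We apply the lemma recursively to intervals of time. The idea of fixing the part of a solution that cannot change during an interval is borrowed from Eppstein's offline algorithm for dynamic spanning trees \cite{Epp}. Here it is Lemma~\ref{lem:main} that keeps the remaining part small.

Choose $L$ with $E\le2^L<2E$. For $0\le j\le L$, a \emph{block} of length $2^j$ is an interval of rounds $I=[a,a+2^j-1]$ with $2^j$ dividing $a$. Nobody decides in rounds after $T$. A block of length $2^L$ is a \emph{phase}, and every shorter block has a \emph{parent} of twice its length. Define
\[
W_I=\{s_t: t\in I,\ t>a\},\qquad S_I^-=S_a\setminus W_I,\qquad S_I^+=S_a\cup W_I .
\]
These sets are known in round $a$. If $I'\subseteq I$ are blocks, then $S_I^-\subseteq S_{I'}^-\subseteq S_{I'}^+\subseteq S_I^+$. During a phase $I$, the pool is taken to be $S_I^+$.

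\begin{algorithm}[H]
\caption{Mechanism for a Known Calendar, round $t$}
\textbf{Input:} $S_t$ and the calendar for the current phase\\
\textbf{Output:} An $e$-stable matching $M_t$
\begin{algorithmic}
\FORALL{blocks $I$ that start at $t$, longest first}
\STATE $B\leftarrow\bot$ if $I$ is a phase, and $B\leftarrow B^{\mathrm{parent}(I)}$ otherwise
\STATE $(B^I,C^I)\leftarrow\Refine(B,S_I^-,S_I^+)$
\ENDFOR
\RETURN $M(S_t,B^{[t,t]})$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:main}(c), every call receives a justified barrier, and
\begin{equation}\label{eq:nest}
B^I\subseteq B^{[t,t]}\subseteq C^I\qquad\text{for every block $I$ and every $t\in I$.}
\end{equation}
Since $S^-_{[t,t]}=S_t$, the matching $M_t$ is $e$-stable by Lemma~\ref{lem:main}(b). The barrier $B^{[t,t]}$ is obtained from $\bot$ by calls with capacities $c$ on the sets $S_I^-\subseteq S_t$. So Lemma~\ref{lem:gs} gives the comparison with stable matchings. Each round makes at most $L+1$ calls to $\Refine$.

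Suppose $t-1$ and $t$ lie in the same phase. Let $I$ be the smallest block containing both, and let its length be $2^j$. By \eqref{eq:nest}, a student with $B^I(s)=C^I(s)$ is not re-allocated in round $t$. By Lemma~\ref{lem:main}(a), at most $\rho|W_I|$ students of $S_I^-$ fail this test. Adding the students of $W_I$, round $t$ costs at most $(\rho+1)2^j$. If $2^j\le e_{\min}$, then $|W_I|<e_{\min}$, so $B^I=C^I$ and the round costs nothing.

For a given $j$, such a round $t$ is an odd multiple of $2^{j-1}$, and there are at most $T/2^{j-1}$ of these. Each $j$ with $e_{\min}<2^j\le2^L$ therefore contributes at most $2(\rho+1)T$. There are at most $\log_2(E/e_{\min})+2$ such values of $j$.

It remains to count the at most $T/E$ rounds $t\geq1$ that begin a phase. A re-allocated student has a seat in $M_{t-1}$ or in $M_t$, so each of these rounds costs at most $2\sum_h(c_h+e_h)\le2(\rho+1)E$. Together they contribute at most $2(\rho+1)T$.
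\end{proof}

\begin{proposition}
Theorems~\ref{thm:upper} and~\ref{thm:final} also cover changes of capacity and the opening or closing of schools, where $c_h$ is the largest capacity of $h$ and $e_h$ is fixed. A change of one seat counts as one decision. Opening or closing $h$ counts as at most $c_h+e_h$ decisions.
\end{proposition}

\begin{proof}
As in \cite{GLV}, use dummy students. They list only $h$ and are ranked first there. If $i\le c_h$ dummies are present, (S2) forces $h$ to admit them all, so its capacity for real students lies between $c_h-i$ and $c_h-i+e_h$. If $c_h+e_h$ dummies are present, (S1) and (S2) leave no seat for a real student.
\end{proof}

\section{Mechanism for Final Assignments}

Without extra seats, one undecided student can keep everybody waiting. In the market of Example~\ref{ex:chain} with one student per school, a top-ranked newcomer changes every assignment. With extra seats, we call $\Refine$ after each decision.

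\begin{algorithm}[H]
\caption{Mechanism for Final Assignments}
\textbf{Input:} The current sets $S^-$ of confirmed students and $S^+$ of confirmed or undecided students\\
\textbf{Output:} Final assignments
\begin{algorithmic}
\STATE $B\leftarrow\Raise(S^-,c,\bot,\top)$
\FOR{the initial state, and then after every decision}
\STATE $(B,C)\leftarrow\Refine(B,S^-,S^+)$
\STATE Give every waiting student $s$ with $B(s)=C(s)$ the final assignment $B(s)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
The initial barrier $B^0$ is justified by Lemma~\ref{lem:raise}(a). The set $S^-$ only grows and $S^+$ only shrinks. By Lemma~\ref{lem:main}(c), every later barrier lies between the current $B$ and $C$. So a student who is given a final assignment chooses it under all later barriers.

By Lemma~\ref{lem:main}(a), at most $\rho k$ students are waiting. In particular nobody waits at the end, and the final assignments form the $e$-stable matching $M(S^-,B)$. Lemma~\ref{lem:gs} gives the comparison with stable matchings.

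Let $x^0_h\le c_h$ be the number of initially confirmed students who choose $h$ under $B^0$, and let $x_h$ be the final number of students at $h$. Lemma~\ref{lem:raise}(a) gives $x_h\ge x^0_h$. Hence at most $\sum_h(x_h-x_h^0)$ extra seats are used. Every initially confirmed student who is matched at the end was matched under $B^0$, so this sum is at most the number of students who confirmed later.

For the converse, take two schools $g,h$. A set $X$ of $c$ confirmed students lists $(g,h)$, and a set $Y$ of $c-1$ confirmed students lists $(h,g)$. A set $Z$ of $2e+2$ undecided students lists only $g$. School $g$ ranks $Y$ above $Z$ above $X$, and school $h$ ranks $X$ above $Y$.

Suppose all of $Z$ withdraws. Some school then has fewer than $c$ students, and by (S2) it holds everyone who lists it first. This school must be $h$, and it holds exactly $Y$. By (S2) again, all of $X$ is at $g$.

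Suppose all of $Z$ confirms. There are now $2(c+e)+1$ students, so somebody is unmatched. She is not in $X\cup Y$, because fewer than $c$ students outrank such a student at her second choice. So $g$ rejects a member of $Z$, and therefore all of $X$.

Thus all $c$ students of $X$ must wait. Take $\lfloor k/(2e+2)\rfloor$ disjoint copies of this market, and give the remaining undecided students empty lists.
\end{proof}

The undecided students need not even have ranked their options.

\begin{corollary}
Suppose each undecided student has only named a set of at most $d$ schools, and on confirming submits any list of schools from that set. Then at most $\rho dk$ students need to wait while $k$ are undecided.
\end{corollary}

\begin{proof}
In the first call of $\Refine$, count an undecided student as choosing every school in her set that does not bar her. Lemma~\ref{lem:raise} uses only the fact that a student who chooses $h$ continues to do so as the barrier grows, until $h$ bars her. This remains true. In Lemma~\ref{lem:main}(a), the bound on $\sum_h(x_h^+-x_h^-)$ becomes $dk$. When a student decides, the set of students choosing each school under $C$ can only shrink. So $C$ stays closed, and Lemma~\ref{lem:main}(c) still holds.
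\end{proof}

\section{Lower Bound on Re-allocations}

We prove Theorem~\ref{thm:lower}. Here $\rho=c/e\ge1$. When there are many schools, a long rejection chain suffices. When there are few, we use rings of schools in which a small inflow forces all the students to rotate.

\subsection{The case $\rho\le\sqrt m$}

All students rank the schools in the same order, and all schools prefer later arrivals. Start with $m(c+e)$ students. Alternately, a new student arrives and the lowest-ranked student leaves.

If a school had fewer than $c$ students, somebody would be unmatched, contradicting (S2). So every school has between $c$ and $c+e$ students. By (S2), they are placed in order of rank. The student of rank $r\le mc$ therefore attends the $i$th school for some $i$ with
\[
\frac r{c+e}\ \le\ i\ <\ \frac rc+1 .
\]
Let $r_0=\lceil c\rho\rceil$ and $r_{\ell+1}=\lceil(1+1/\rho)^2r_\ell\rceil$. Since $r_\ell\ge c\rho$,
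\[
\frac{r_\ell}c+1\ \le\ \Bigl(1+\frac1\rho\Bigr)\frac{r_\ell}{c}\ \le\ \frac{r_{\ell+1}}{c+e}.
\]
So if $r_{\ell+1}\le mc$, a student is re-allocated while her rank goes from $r_\ell$ to $r_{\ell+1}$.

Also $r_{\ell+1}\le(1+1/\rho)^3r_\ell$, so $r_\ell\le2c\rho\exp(3\ell/\rho)$. Each newcomer is therefore re-allocated at least $\lfloor(\rho/3)\ln(m/(2\rho))\rfloor=\Omega(\rho\log m)$ times before she leaves. For large $T$, at least $T/3$ newcomers pass through all the ranks. This proves the bound in this case.

\subsection{The case $\rho>\sqrt m$}

Put $J=\lfloor\frac14\log_2m\rfloor-4$ and $K=2^{2J+6}e$, so that $4K\le c$. For each $j=3,\ldots,J$ we build a ring with $r=2^{J+j}$ schools $g_1,\ldots,g_r$, indexed cyclically. The rings use fewer than $m$ schools in all, and nobody lists the remaining ones. For a given ring let $w=2re$. Then $re\le K$, and $K/w$ is a power of two with $32\le K/w<r$.

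Three kinds of students apply to a ring.
\begin{itemize}
\item \emph{Members.} Cohort $i$ lists $g_i,g_{i+1},\ldots,g_{i+r-1}$. Cohort $1$ has $c-K$ students, and every other cohort has $c$. A school ranks a member higher the later it appears in her list, with ties broken arbitrarily.
\item \emph{Leavers.} There are $K$ of them, in groups $1,\ldots,K/w$ of size $w$. They list $g_1$ and then the first school of the next ring, if there is one. School $g_1$ ranks group $\ell$ between the members who list $g_1$ in position $\ell$ and those who list it in position $\ell+1$.
\item \emph{Visitors.} These are ranked first at $g_1$. They are the leavers of the previous ring. For the first ring, they are at most $K/2$ newcomers who list only $g_1$.
\end{itemize}
The \emph{position} of a matched member is the position of her school in her list.

\begin{lemma}\label{lem:ring}
Consider an $e$-stable matching in which $g_1$ holds $k$ visitors and all but $k'$ of its leavers. Then every member is matched, and $k-re\le k'\le k$. If $k'<K$, then every member has a position in $[k'/w-2,\ k'/w+4]$.
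\end{lemma}

\begin{proof}
Each school of the ring is the first choice of at least $c$ students, so by (S2) it holds at least $c$ students.

Suppose a member is unmatched. At least $c$ students outrank her at the last school on her list, which is possible only if that school is $g_1$. She outranks all the leavers there, so $g_1$ holds none of them. The ring then holds at most $rc-K-1+k<rc$ students, a contradiction.

So all members are matched, and the ring holds $rc+k-k'$ students. This number lies between $rc$ and $r(c+e)$, which gives $k-re\le k'\le k$.

Say that a member \emph{reaches} $g_i$ if she weakly prefers $g_i$ to her own school. We claim that if some member reaches $g_i$ and lists it in position $\ell$, then so does every member who lists $g_i$ in an earlier position. We use induction on $\ell$. Members always reach their first choice. For $\ell\ge2$, the given member reaches $g_{i-1}$ in position $\ell-1$ and is not matched there. By induction, all members who list $g_{i-1}$ earlier than this reach it. She outranks them there, so by (S2) none of them is matched there. Hence they all reach $g_i$, which proves the claim.

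Let $a_i$ be the number of members who reach $g_i$. Let $\lambda_i$ be the latest position in which one of them lists $g_i$. By the claim,
\begin{equation}\label{eq:reach}
(\lambda_i-1)c-K<a_i\le\lambda_ic .
\end{equation}
Let $y_i$ be the number of members at $g_i$. Then $c-2K\le y_1\le c+e$, and $c\le y_i\le c+e$ for $i\neq1$. Since no member is unmatched, $a_{i+1}=a_i-y_i+c$ for $1\le i<r$. So any two of the $a_i$ differ by at most $2K+re\le3K\le c-K$. By \eqref{eq:reach}, any two of the $\lambda_i$ differ by at most one.

School $g_i$ holds nobody ranked below the two cohorts that list it in positions $\lambda_i-1$ and $\lambda_i-2$. Both cohorts reach $g_i$, so otherwise (S2) would place all of their at least $2c-K>c+e$ members there. It follows that every member has a position in $[\lambda_1-3,\lambda_1+1]$. It also follows that $g_1$ rejects all leavers in groups $\ell\le\lambda_1-3$.

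The leavers in groups $\ell\ge\lambda_1$ outrank the $y_1>0$ members at $g_1$, so they are all admitted. If $k'<K$, we conclude that $(\lambda_1-3)w\le k'\le(\lambda_1-1)w$. This gives the stated range of positions.
\end{proof}

Let $t\le K/2$ newcomers be present. Fewer than $c$ students outrank a visitor, so the leavers rejected by one ring are all admitted by the next. Apply Lemma~\ref{lem:ring} to the rings in order. Their sizes double, so for a ring with parameters $r$ and $w$ we get $t-w\le k'\le t$. Every member of that ring therefore has a position in $[t/w-3,\ t/w+4]$.

Whenever $t$ changes by $8w$, each of the ring's at least $rc/2$ members must be re-allocated. Let the newcomers arrive one at a time until $t=K/2$, then leave one at a time, and repeat. In each sweep of $K/2$ rounds, each ring causes at least
\[
\frac{K}{16w}\cdot\frac{rc}{2}=\frac{\rho}{32}\cdot\frac K2
\]
re-allocations. There are $J-2=\Omega(\log m)$ rings, which completes the proof of Theorem~\ref{thm:lower}. \qed

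\section{Incentive Compatibility Results}

\begin{proof}[Proof of Theorem~\ref{thm:ic}(a)]
Let $B'=\Raise(S,q,B,C)$. We have $s\in B'_h$ if and only if one of the following holds:
\begin{itemize}
\item $s\in B_h$; or
\item $s\in C_h$, and at least $q_h$ students of $S$ above $s$ choose $h$ under $B'$.
\end{itemize}
Sufficiency is Lemma~\ref{lem:raise}(b). For necessity, if $s\in B'_h\setminus B_h$, then the $q_h$ students who permitted the last step at $h$ are above $s$ and remain at $h$.

The sets $S$ used by the mechanisms do not depend on the reported lists. We use induction on the sequence of calls and, within each call, on the common ranking. The characterization above shows that the set of schools barring $s$ depends only on the reports of students ranked above her. She receives her best reported school among those that do not bar her, so reporting truthfully is optimal.
\end{proof}

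\begin{proof}[Proof of Theorem~\ref{thm:ic}(b)]
The schools are $f$, $h_1,\ldots,h_n$ and $g_1,\ldots,g_n$. The first round has students $s$, $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$.
\begin{itemize}
\item Student $a_i$ lists $(h_i,h_{i+1})$, with indices taken cyclically. School $h_1$ ranks $a_n,s,a_1$ in this order. For $i>1$, school $h_i$ ranks $a_{i-1}$ above $a_i$.
\item Student $b_i$ lists $(g_i,g_{i+1})$, except that $b_n$ lists only $g_n$. School $g_1$ ranks $s$ above $b_1$. For $i>1$, school $g_i$ ranks $b_{i-1}$ above $b_i$.
\item The $e+1$ new students list only $f$, which ranks them above $s$.
\end{itemize}

Suppose first that $s$ reports $(f,h_1)$. In the first round she gets $f$, and each $a_i$ gets $h_i$. In the second round, (S1) and (S2) exclude her from $f$. If she does not get $h_1$, then (S2) puts $a_n$ at $h_1$, hence $a_{n-1}$ at $h_n$, and so on. This makes $n$ re-allocations. So we may assume that she gets $h_1$.

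Now let her true list be $(h_1,g_1)$, and let her report it. In the first round, her application to $h_1$ displaces $a_1,\ldots,a_n$ in turn, and $a_n$ then displaces her. She moves to $g_1$, so no $b_i$ gets $g_i$. In the second round DSIC requires that she get $h_1$, since she could obtain it by reporting $(f,h_1)$. Then (S2) puts $b_1$ at $g_1$, hence $b_2$ at $g_2$, and so on. Again there are $n$ re-allocations.

For the last statement, let $S$ be the first-round students and $N$ the new ones, with arbitrary lists. Let $D$ be the barrier that Lemma~\ref{lem:gs} gives for the first-round matching, and let $(B',C)=\Refine(D,S,S\cup N)$. Since $D$ is $(S,c)$-closed, $B'=D$. By Lemma~\ref{lem:main}, the matching $M(S\cup N,C)$ is $e$-stable and re-allocates at most $\rho|N|=(e+1)/e\le2$ students.
\end{proof}

\end{document}
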